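# CONDITIONAL DISTRIBUTION ESTIMATION FOR FUNCTIONAL DATA WITHOUT ENTROPY CONDITIONS: SMOOTH MODELS ON $L^1$ AND $C(K)$

Claude

*Autonomous unpublished manuscript*

We determine the bounded sets $S$ of curves on which a smooth conditional distribution function can be estimated, when the covariate lies in a separable Banach space isomorphic to $L^1(\mu)$ or $C(K)$. The function is assumed to be Hölder in the response value, which ranges over a compact interval, and to have a Fréchet derivative in the curve that is uniformly continuous on bounded sets. If $S$ lies in the support of the design, uniform almost complete consistency on $S$ is attainable exactly when it is attainable in a logistic linear model. The set need not be compact: in a little Hölder space it can be the whole unit ball. Under Hölder smoothness of order $s>1$, the error at a new curve can tend to zero uniformly over all designs on $S$ exactly when the error of the sample mean does. If smoothness is measured in $L^1[0,1]$ and $S$ is the unit ball of $L^q$, $q>1$, the minimax rate of this error is $(\ln n)^{-\min(s-1,\,s/2)}$. In uniformly convex spaces, both kinds of consistency require $S$ to be totally bounded.

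Keywords: functional data, conditional distribution, conditional quantile, uniform consistency, local polynomial, minimax rate, Dunford–Pettis property

Classification: 62G08, 62G20, 62R10, 46G05

## 1. INTRODUCTION

The theory of local estimators of conditional distributions goes back to Stone [28]. For a real covariate, local polynomial fitting is treated by Fan and Gijbels [11], and the exact uniform rate of the local linear estimator was found by Ferrigno et al. [14].

For functional covariates, the kernel method is developed in Ferraty and Vieu [13], and its uniform theory in Ferraty et al. [12]. Barrientos-Marin et al. [4] proposed a local linear version, which Demongeot et al. [10] applied to the conditional distribution. Our starting point is the paper of Hebchi and Chouaf [16], who give a uniform almost complete rate for this estimator on a set $S$ of curves.

These uniform results assume that $S$ is covered by finitely many balls whose radius tends to zero. Thus $S$ is totally bounded, and in infinite dimension it contains no neighbourhood of any curve. Other rates in the literature rest on related restrictions: small ball probabilities in Chagny and Roche [6], the entropy of the support in Meister [24], and eigenvalue decay in Jirak et al. [19] and Adcock et al. [1].

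An estimator that uses a shrinking ball around $x$ cannot avoid total boundedness, since otherwise some of its windows are empty. Under a Lipschitz condition alone, no estimator can avoid it. Local linear modelling, however, is motivated by differentiability. We therefore ask on which sets a *differentiable* conditional distribution can be estimated.

The answer depends on the norm. In Hilbert space and in $L^p$, $1<p<\infty$, total boundedness remains necessary for every order of smoothness. In spaces isomorphic to $L^1(\mu)$ or $C(K)$, under the regularity assumptions of Section 3, the only obstructions are those already present for linear functionals. We prove this for uniform consistency on $S$ (Theorem 4.1) and for distribution-free estimation at a new curve (Theorem 4.2). For the second problem in $L^1[0,1]$, we find the exact minimax rate on $L^q$ balls and Hölder balls, for every smoothness $s>1$ (Theorem 4.3). To our knowledge, these characterizations and rates are new.

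The closest analytic results are those of Hájek [15] for $c_0$ and of Choi, Hájek and Lee [8] for $C(K)$: uniformly differentiable functions on these spaces are weakly sequentially continuous. Ryan [27] proved this for polynomials on spaces with the Dunford–Pettis property. We derive the form we need, for $L^1$ and $C(K)$ at once, from the quantitative Dunford–Pettis property of Kačena et al. [20]. As in [8], we translate functions by elements of the bidual. Shattering by linear functionals was studied by Mendelson and Schechtman [25].

Our rates use linear combinations of Bernstein polynomials, an idea of Butzer [5]. Related expansions for functionals of empirical measures appear in Chassagneux et al. [7]. The new point is a bias bound for every real $s>1$ that holds in every normed space. Our fitting criterion is a variant of those of Yatracos [29] and Amortila et al. [3].

Section 2 presents the model and Section 3 the assumptions. The main results are in Section 4. Section 5 treats conditional quantiles and Section 6 gives examples. The proofs are in the Appendix.

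## 2. THE MODEL

Let $\mathcal F$ be a separable real Banach space, and let $B^*$ be the unit ball of its dual. We observe $n$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)$ in $\mathcal F\times\mathbb R$. The law of $X$ is called the design, and $X_0$ is a further independent copy of $X$. Put $F^x(y)=\mathbb P(Y\le y\mid X=x)$.

Throughout, $S\subset\mathcal F$ is nonempty, closed and bounded. The value $y$ ranges over a compact interval, normalized to $[0,1]$. The error of an estimator at $x$ is

$$\Delta_n(x)=\sup_{0\le y\le1}|\hat F^x(y)-F^x(y)|.$$

We write $Z_n\to0$ almost completely (a.co.) if $\sum_n\mathbb P(|Z_n|>\eta)<\infty$ for every $\eta>0$. Outer probability is used when necessary.

For lower bounds, we attach to each $f:\mathcal F\to[0,1]$ the model in which $Y$ has conditional density

$$2f(x)\mathbf 1_{[0,1/2]}+2(1-f(x))\mathbf 1_{(1/2,1]}.\tag{1}$$

Then $F^x(1/2)=f(x)$. The *logistic linear model* is (1) with $f=\Lambda\circ\theta$, where $\theta\in B^*$ and $\Lambda(t)=1/(1+e^{-t})$.

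Our uniformly consistent estimator uses a norm-dense sequence $(z_j)$ in $S$ and an auxiliary semi-metric $\delta$ on $S$. Let $I_j$ index the $\lceil\sqrt n\rceil$ observations nearest to $z_j$ in norm, with ties broken by index. Put $h_j=\max_{i\in I_j}\|X_i-z_j\|$. Let $j(x)$ be the first minimizer of $\delta(x,z_j)+h_j$ over $j\le n$, and define

$$\hat F^x(y)=\frac1{\lceil\sqrt n\rceil}\sum_{i\in I_{j(x)}}\mathbf 1\{Y_i\le y\}.\tag{2}$$

The observations used in (2) may be far from $x$ in norm.

## 3. ASSUMPTIONS

For $s>1$, put $k=\lceil s\rceil-1$. For a $k$ times Fréchet differentiable function $f$, let

$$[f]_s=\sup_{x\ne x'}\frac{\|D^kf(x)-D^kf(x')\|}{\|x-x'\|^{s-k}}.$$

Each result specifies which of the following hypotheses it uses.

**(H1)** $\mathcal F$ is isomorphic to a space $L^1(\mu)$, or to a space $C(K)$ with $K$ compact.

**(H2)** For some $L\ge2$ and $0<b\le1$, we have $|F^x(y)-F^x(y')|\le L|y-y'|^b$ for all $x\in\mathcal F$ and $y,y'\in[0,1]$.

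**(H3)** For each $y\in[0,1]$, the map $x\mapsto F^x(y)$ is Fréchet differentiable on $\mathcal F$, and its derivative is uniformly continuous on bounded sets.

**(H4)** For some $s>1$, we have $[F^{\cdot}(y)]_s\le L$ for all $y\in[0,1]$.

**(H5)** $S$ is contained in the support of the design.

Hypothesis (H1) covers $L^1[0,1]$, $W^{m,1}[0,1]$, $C^m[0,1]$ and $c_0$. It also covers the little Hölder spaces, which are isomorphic to $c_0$ [9]. Hypothesis (H5) ensures that $F^x$ is identified on $S$. No quantitative small ball condition is imposed.

Hypothesis (H4) implies (H3). Indeed, if $0\le f\le1$ and $[f]_s\le L$, the interpolation inequalities along lines give

$$\|Df(x)\|\le C,\qquad |f(x+u)-f(x)-Df(x)u|\le C\|u\|^{\min(s,2)},\tag{3}$$

where $C$ depends only on $s$ and $L$.

## 4. ASYMPTOTIC RESULTS

We first fix some notation. The set $S$ is an *Asplund set* if $B^*$ is separable for the seminorm $|\theta|_S=\sup_{x\in S}|\theta(x)|$. For a class $\mathcal G$ of functions on $S$ and independent random signs $\varepsilon_i$, put

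$$\mathcal R_n(\mathcal G)=\sup_{x_1,\dots,x_n\in S}\mathbb E\sup_{g\in\mathcal G}\Big|\frac1n\sum_{i=1}^n\varepsilon_ig(x_i)\Big|.$$

For fixed $s,b,L$, let $\mathcal M(S)$ be the set of all laws with $\mathbb P(X\in S)=1$ that have a version of $F$ satisfying (H2) and (H4). The distribution-free minimax risk is

$$\mathcal E_n(S)=\inf_{\hat F}\ \sup_{\mathcal M(S)}\ \mathbb E\,\Delta_n(X_0).$$

**Theorem 4.1.** Under (H1), the following are equivalent.

(a) Some estimator satisfies $\sup_{x\in S}\Delta_n(x)\to0$ a.co. under every law that satisfies (H2), (H3) and (H5).

(b) For some design, some estimator satisfies $\sup_{x\in S}\Delta_n(x)\to0$ in probability under each member of the logistic linear model.

(c) $S$ is an Asplund set.

When these hold, (a) is achieved by (2), with a semi-metric $\delta$ that depends only on $\mathcal F$ and $S$.

**Theorem 4.2.** Under (H1), for every $s>1$, the following are equivalent.

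(a) $\mathcal E_n(S)\to0$.

(b) $\mathbb E\|n^{-1}\sum_{i=1}^nX_i-\mathbb EX\|\to0$ uniformly over all designs on $S$.

(c) $\mathcal R_n(B^*)\to0$.

**Theorem 4.3.** Let $\mathcal F=L^1[0,1]$, $s>1$ and $\rho=\min(s-1,s/2)$.

(i) Let $1<q\le2$, and suppose that $S$ is covered by $d_n\le\sqrt n$ balls of $L^q$ of radius $r_n>0$. There is an estimator such that, for all large $n$,

$$\sup_{\mathcal M(S)}\mathbb P\Big(\Delta_n(X_0)>C\frac{r_n^s}{(\ln n)^{\rho}}+Cn^{-\gamma}\Big)\le Cn^{-\gamma}.$$

The constants $C,\gamma>0$ depend only on $s,b,L,q$.

(ii) For $\beta>0$, let $S_\beta$ be the unit ball of the Hölder space of order $\beta$ on $[0,1]$. Let $S_0$ be the unit ball of $L^q$, for any fixed $1<q\le\infty$. For every $\beta\ge0$,

$$\mathcal E_n(S_\beta)\asymp(\ln n)^{-s\beta-\rho}.$$

Part (i) uses a covering as in [16], but its radius need not tend to zero. For $S_0$, one ball of radius one suffices. For $\beta>0$, the rate is faster by the factor $(\ln n)^{-\rho}$ than the entropy rate $(\ln n)^{-s\beta}$ that governs the case $s\le1$ [24].

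The estimator in (i) fits, on each ball, a polynomial of degree of order $\ln n$ in the positive and negative parts of the centred curve. It requires knowledge of $s,b,L$ and of the covering. We make no claim about its computational cost.

The next result shows the limits of these theorems.

**Proposition 4.4.** Let $\mathcal F$ be any separable Banach space.

(i) If $S$ is totally bounded, assertion (a) of Theorem 4.1 and assertion (a) of Theorem 4.2 both hold.

(ii) If $\mathcal F$ is uniformly convex and $S$ is not totally bounded, both assertions fail. This remains so under (H4), however large $s$ is.

(iii) If $S$ is not totally bounded, there is $c>0$ with the following property. For every design, every $n$ and every estimator, some member of the logistic linear model has $\mathbb P(\sup_S\Delta_n\ge c)\ge1/4$.

By (iii), the convergence in Theorem 4.1 cannot be uniform over the model when $S$ is noncompact. This is why the rates are stated at a new curve $X_0$.

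The results follow from the lemmas below, which are proved in the Appendix. Write $\operatorname{osc}a_n=\limsup a_n-\liminf a_n$. A Banach space $E$ has *property (DP)* if there is $\kappa$ such that

$$\limsup_n|\theta_n(x_n)|\le\kappa\sup_{z\in E^{**},\,\|z\|\le1}\operatorname{osc}z(\theta_n)$$

whenever $(x_n)$ is weakly null in the unit ball of $E$ and $(\theta_n)$ is bounded in $E^*$. This property is invariant under isomorphisms.

Let $\omega$ be nondecreasing with $\omega(0+)=0$. A function $f$ is *$(M,\omega)$-smooth* on a ball if $|f|\le M$ there and each point $x$ of the ball has a functional $f'(x)\in E^*$, of norm at most $M$, such that

$$|f(x')-f(x)-f'(x)(x'-x)|\le\|x'-x\|\,\omega(\|x'-x\|)$$

for all $x'$ in the ball. We call $f$ *uniformly smooth* if this holds on every ball, for some $M$ and $\omega$ depending on the ball. The functions in (H3) are uniformly smooth.

**Lemma 4.5** ([20]). All spaces $C(K)$ and $L^1(\mu)$, separable or not, have property (DP).

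**Lemma 4.6.** If $E$ has property (DP), every uniformly smooth $f:E\to\mathbb R$ maps weakly Cauchy sequences to convergent sequences.

**Lemma 4.7.** Assume (H2), (H3) and (H5). Suppose that $\delta(x,x')\le C\|x-x'\|$, that $S$ is totally bounded for $\delta$, and that each $F^\cdot(y)$ is uniformly continuous on $(S,\delta)$. Then (2) satisfies $\sup_S\Delta_n\to0$ a.co.

A class of functions *$\eta$-shatters* the points $x_1,\dots,x_N$ if there are levels $t_1,\dots,t_N$ with the following property. For each $A\subset\{1,\dots,N\}$, some member $f$ has $f(x_i)\ge t_i+\eta$ for $i\in A$ and $f(x_i)\le t_i-\eta$ for $i\notin A$.

**Lemma 4.8.** Consider the models (1), with $f$ in a class $\mathcal P$ of continuous functions.

(i) If $\mathcal P$ is not separable for the supremum norm on $S$, then for no design is there an estimator with $\sup_S\Delta_n\to0$ in probability under every $f\in\mathcal P$.

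(ii) If $\mathcal P$ $\eta$-shatters $16n$ points and $X$ is uniform on them, every estimator has $\mathbb P(\Delta_n(X_0)\ge\eta)\ge1/8$ for some $f\in\mathcal P$.

**Lemma 4.9.** Let $\mathcal G$ be a uniformly bounded class of Borel functions on $S$, all of which are pointwise limits of sequences from one countable subclass. Let $\epsilon\ge0$ and $M\in\mathbb N$. There is an estimator with values in $[0,1]$ that has the following property. If $X\in S$, (H2) holds, and each $F^\cdot(y)$ is within $\epsilon$ of a member of $\mathcal G$ uniformly on $S$, then for $0<u\le1$,

$$\mathbb P\big(\Delta_n(X_0)>3\epsilon+u+LM^{-b}\big)\le CMu^{-2}\big(\mathcal R_n(\mathcal G)+n^{-1}\big).$$

The constant $C$ is absolute.

**Lemma 4.10.** For each $s>1$ there are an integer $J$, weights $w_1,\dots,w_J$ and a constant $C$, depending only on $s$, with the following property. Let $V_1,V_2,\dots$ be i.i.d., with finitely many values in the unit ball of any normed space, and put $\bar V_m=m^{-1}\sum_{i\le m}V_i$. For every $g$ with $[g]_s<\infty$ and every $N\ge1$,

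$$\Big|\sum_{j=1}^Jw_j\,\mathbb Eg(\bar V_{jN})-g(\mathbb EV_1)\Big|\le C[g]_sN^{-\min(s-1,\,s/2)}.$$

## 5. APPLICATION: CONDITIONAL QUANTILE ESTIMATION

Fix $\alpha\in(0,1)$, and let $t_\alpha(x)$ be the conditional quantile of order $\alpha$. Its estimator is

$$\hat t_\alpha(x)=\inf\{y\in[0,1]:\hat F^x(y)\ge\alpha\},\qquad\inf\emptyset=1.$$

We need one more hypothesis.

**(H6)** There are $c,\eta_0>0$ and $j\ge1$ such that, for all $x\in S$ and $|u|\le\eta_0$, we have $t_\alpha(x)+u\in[0,1]$ and $|F^x(t_\alpha(x)+u)-\alpha|\ge c|u|^j$.

**Corollary 5.1.** Assume (H6).

(i) Under (H1)–(H3) and (H5), if $S$ is an Asplund set, the estimator of Theorem 4.1 gives $\sup_S|\hat t_\alpha-t_\alpha|\to0$ a.co.

(ii) If $\mathcal F=L^1[0,1]$, $S=S_\beta$ and the law belongs to $\mathcal M(S_\beta)$, the estimator of Theorem 4.3 gives, for large $n$,

$$\mathbb P\big(|\hat t_\alpha(X_0)-t_\alpha(X_0)|>C(\ln n)^{-(s\beta+\rho)/j}\big)\le Cn^{-\gamma}.$$

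## 6. EXAMPLES

**The space $L^1[0,1]$.** The conditions of Theorems 4.1 and 4.2 are both equivalent to uniform integrability of $S$.

Suppose that $S$ is uniformly integrable. The dyadic averages of any $\theta\in L^\infty$ converge to $\theta$ boundedly and in measure, hence for $|\cdot|_S$. So $S$ is an Asplund set. Truncating the curves at a level $M$ gives

$$\mathcal R_n(B^*)\le Mn^{-1/2}+\sup_{x\in S}\int_{|x|>M}|x|,$$

so $\mathcal R_n(B^*)\to0$. Conversely, a bounded set that is not uniformly integrable contains a sequence equivalent to the basis of $\ell_1$ [2], and then both conditions fail.

For example, let $X$ be Brownian motion, which has full support in $L^1$ and in $L^2$, and let $S$ be the unit ball of $L^2$. Under (H2) and (H3) for the $L^1$ norm, the estimator (2) is uniformly consistent on all of $S$. If smoothness is measured in $L^2$, no estimator is uniformly consistent on $S$ throughout the model.

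Smoothness in $L^1$ is the stronger requirement. It allows multiple-index models with bounded slopes, Volterra polynomials with bounded kernels, and functionals of the primitive of $x$ that are smooth for the supremum norm. It excludes $\int x^2$.

**Little Hölder spaces.** The dual is isomorphic to $\ell_1$ and is separable, so every bounded set is an Asplund set. Under (H2) and (H3), with a design of full support, uniform consistency is therefore attainable on any ball. The conditions of Theorem 4.2 fail for a ball, because $c_0$ contains $\ell_1^n$ isometrically for every $n$.

**The space $C[0,1]$.** Put $d_S(t,t')=\sup_{x\in S}|x(t)-x(t')|$. Then $S$ is an Asplund set if and only if $([0,1],d_S)$ is separable.

Necessity follows by considering point evaluations. For sufficiency, let $(t_j)$ be $d_S$-dense. The closed $d_S$-balls of radius $\eta$ around the $t_j$ are Borel sets that cover $[0,1]$. Make them disjoint, and move the mass of a measure $\theta\in B^*$ to their centres. This changes $\theta$ by at most $\eta$ for $|\cdot|_S$, and the measures carried by $\{t_j\}$ form a separable space.

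Now let $S$ consist of all continuous nondecreasing curves with values in $[0,1]$. It is not an Asplund set, since $d_S$ is discrete. However, writing $x(t)=\int_0^1\mathbf 1\{x(t)\ge u\}\,du$ and applying Doob's inequality gives $\mathcal R_n(B^*)\le2n^{-1/2}$. Hence $\mathcal E_n(S)\to0$, although $S$ is not totally bounded. Together with the previous example, this shows that neither of the criteria in Theorems 4.1 and 4.2 implies the other.

## 7. APPENDIX

The letters $c,C$ denote positive constants that may change from line to line. We use symmetrization and contraction for Rademacher averages [23], classical Banach space theory [2], and the following published results.

**(F1)** (Mendelson and Vershynin [26].) Let $\mathcal G$ be uniformly bounded. Suppose that, for every $\eta>0$, the $\eta$-shattered subsets of $S$ have bounded size. Then, at every scale, the empirical $L^2$ covering numbers of $\mathcal G$ are bounded uniformly in the sample. In particular, $\mathcal R_n(\mathcal G)\to0$.

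**(F2)** (See Heinrich [17].) An ultrapower of a $C(K)$ space is a $C(K)$ space, and an ultrapower of an $L^1$ space is an $L^1$ space.

**(F3)** (Rosenthal; see [2].) Every bounded sequence in a Banach space has a subsequence that is weakly Cauchy or equivalent to the basis of $\ell_1$.

**(F4)** (James [18].) A seminormalized basic sequence $(\theta_n)$ in a superreflexive space satisfies $\|\sum a_n\theta_n\|\le C\|a\|_{\ell_r}$ for some $r>1$.

**Proof of Lemma 4.5.** We include a proof, with $\kappa=1$.

Let $E=C(K)$. We may assume that the measures $\theta_n$ have norm at most one. Suppose that $|\theta_n(x_n)|>a$ along a subsequence, and keep only that subsequence. Fix $\eta>0$ and put $A_n=\{|x_n|>\eta\}$. Then $|\theta_n|(A_n)\ge a-\eta$.

Since $x_m\to0$ pointwise, a further subsequence satisfies $\sum_{m>n}|\theta_n|(A_m)\le\eta$ for all $n$. The sets $B_n=A_n\setminus\bigcup_{m>n}A_m$ are disjoint. Choose Borel functions $u_n$ with $|u_n|\le\mathbf 1_{B_n}$ and $\int u_n\,d\theta_n\ge a-2\eta$. Choose signs $e_n$ successively so that the numbers

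$$t_n=\sum_{m\le n}e_m\int u_m\,d\theta_n$$

satisfy $|t_n-t_{n-1}|\ge a-2\eta$. The function $z=\sum e_mu_m$ defines an element of the unit ball of $E^{**}$, and $|z(\theta_n)-t_n|\le\eta$. Thus $\operatorname{osc}z(\theta_n)\ge a-4\eta$, which proves (DP).

Let $E=L^1(\mu)$. Then $E^*$ is a space $C(K)$, and $(x_n)$ is a weakly null sequence of measures on $K$. By the Dunford–Pettis theorem, it is uniformly integrable with respect to $\sum2^{-n}|x_n|$. Let $D$ be the supremum in (DP), and put $\theta=\limsup\theta_n$ pointwise on $K$.

Point evaluations lie in the unit ball of $E^{**}$, so $(|\theta_n-\theta|-D)_+\to0$ pointwise and boundedly. By Egorov's theorem, its integral against $|x_n|$ tends to zero. Also $\int\theta\,dx_n\to0$. Hence $\limsup|\theta_n(x_n)|\le D$. □

**Proof of Lemma 4.6.** We shrink the sequence to zero in small steps. At each step, a translation of the function compensates for the first-order loss of oscillation.

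By scaling, assume that the weakly Cauchy sequence satisfies $\|x_n\|\le1$. Let $x_\infty\in E^{**}$ be its weak* limit. Put $v=8\kappa+2$, and let $B_r$ be the closed ball of radius $r$ around zero. Choose $M,\omega$ so that $f$ is $(M,\omega)$-smooth on $B_{1+v}$. Fix $N\in\mathbb N$ and put $\tau=1/N$.

*Claim.* Let $\tau\le t\le1$, and let $g$ be $(M,\omega)$-smooth on $B_{1+vt}$. There is a function $\tilde g$ that is $(M,\omega)$-smooth on $B_{1+v(t-\tau)}$ and satisfies

$$\operatorname{osc}\tilde g((t-\tau)x_n)\ge\operatorname{osc}g(tx_n)-2(v+1)\tau\,\omega((v+1)\tau).\tag{4}$$

Apply the claim $N$ times, starting from $g=f$ and $t=1$. At $t=0$ the oscillation is zero, so $\operatorname{osc}f(x_n)\le2(v+1)\omega((v+1)/N)$. Letting $N\to\infty$ proves the lemma.

To prove the claim, put $\theta_n=g'(tx_n)$. Choose infinite sets $A_+$ and $A_-$ along which $g(tx_n)$ tends to its upper and lower limit, respectively. We may assume that $\theta_n(x_n)$ has a limit $a_\pm$ along $A_\pm$. For $z\in E^{**}$, define

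$$\Gamma(z)=\limsup_{A_+}z(\theta_n)-\liminf_{A_-}z(\theta_n),\qquad D=\sup_{\|z\|\le1}\Gamma(z).$$

The quantity $\Gamma(z)+\Gamma(-z)$ is the sum of the oscillations of $z(\theta_n)$ along $A_+$ and $A_-$. Each of these is therefore at most $2D$ when $\|z\|\le1$.

Choose $m(n)>n$ with $|\theta_n(x_{m(n)})-x_\infty(\theta_n)|\le1/n$. The sequence $(x_n-x_{m(n)})/2$ is weakly null and lies in the unit ball. Property (DP), applied along $A_+$ and along $A_-$, gives

$$\limsup_{A_\pm}|\theta_n(x_n)-x_\infty(\theta_n)|\le4\kappa D.$$

Consequently,

$$a_+-a_-\le\Gamma(x_\infty)+8\kappa D\le(8\kappa+1)D.$$

Since $\Gamma$ is positively homogeneous, there is $z$ with $\|z\|\le v$ and $\Gamma(z)\ge a_+-a_-$. If $D=0$, we take $z=0$.

By Goldstine's theorem, some net $(z_\iota)$ in $B_v$ converges weak* to $z$. Along an ultrafilter refining this net, define

$$\tilde g(x)=\lim_\iota g(x+\tau z_\iota),\qquad\tilde g'(x)=\text{weak*-}\lim_\iota g'(x+\tau z_\iota).$$

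The inequalities defining $(M,\omega)$-smoothness pass to the limit on $B_{1+v(t-\tau)}$. Expanding $g$ at $tx_n$ with increment $\tau(z_\iota-x_n)$ gives

$$\big|\tilde g((t-\tau)x_n)-g(tx_n)-\tau\{z(\theta_n)-\theta_n(x_n)\}\big|\le(v+1)\tau\,\omega((v+1)\tau).$$

Take the upper limit along $A_+$ and subtract the lower limit along $A_-$. The first-order terms contribute $\tau\{\Gamma(z)-a_++a_-\}\ge0$. This proves (4). □

**Proof of Lemma 4.7.** Fix $y$ and $0<\eta<1/2$. Finitely many of the $z_j$ form an $\eta$-net of $(S,\delta)$. By (H5), the norm ball of radius $\eta$ around each of them has positive probability. For these $j$ and large $n$, it follows that $\mathbb P(h_j>\eta)\le e^{-cn}$. Thus, outside events with summable probabilities,

$$\sup_{x\in S}\{\delta(x,z_{j(x)})+h_{j(x)}\}\le2\eta.$$

Hoeffding's inequality, applied conditionally on the covariates, gives

$$\mathbb P\Big(\max_{j\le n}\Big|\frac1{|I_j|}\sum_{i\in I_j}\big(\mathbf 1\{Y_i\le y\}-F^{X_i}(y)\big)\Big|>\eta\Big)\le2ne^{-2\eta^2\sqrt n},$$

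which is also summable. By (H3), $F^\cdot(y)$ is Lipschitz on bounded sets. Outside the two exceptional events, we obtain

$$\sup_{x\in S}|\hat F^x(y)-F^x(y)|\le C\eta+\omega_y(2\eta),$$

where $\omega_y$ is the modulus of continuity of $F^\cdot(y)$ on $(S,\delta)$. This proves almost complete convergence for fixed $y$. Monotonicity in $y$ and (H2) reduce the supremum over $y$ to a finite grid. □

**Proof of Lemma 4.8.** Let $Q$ be the law of the sample when $Y$ is uniform on $[0,1]$ and independent of $X$. Under (1), the law of the sample is at most $2^nQ$.

(i) Some uncountable subfamily of $\mathcal P$ is $3\eta$-separated on $S$, for some $\eta>0$. Suppose that a consistent estimator exists. For each $f$ in this subfamily, there are an $n$ and a measurable set of samples, of positive probability under $f$, on which $\sup_S|\hat F^x(1/2)-f(x)|\le\eta$. Uncountably many $f$ share the same $n$. Their sets are disjoint and have positive $Q$-measure, which is impossible.

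(ii) Choose the subset $A$ uniformly at random, and use the corresponding $f$. Guess that $i\in A$ when $\hat F^{x_i}(1/2)\ge t_i$. A wrong guess implies $\Delta_n(x_i)\ge\eta$.

If the sample has law $Q$ and is independent of $A$, the number of wrong guesses is binomial with parameters $16n$ and $1/2$. It is less than $4n$ with probability at most $e^{-2n}$. Under the true joint law, this probability is at most $2^ne^{-2n}\le1/2$. So the average over $A$ of $\mathbb P(\Delta_n(X_0)\ge\eta)$ is at least $1/8$. □

**Proof of Lemma 4.9.** Fix $y$, and put $Z=\mathbf 1\{Y\le y\}$ and $f=F^\cdot(y)$. Let $g^*\in\mathcal G$ be within $\epsilon$ of $f$. Write $P_n$ for the empirical mean and $P$ for the population mean. Define

$$\chi(t)=\operatorname{sign}(t)\min\{(|t|-2\epsilon)_+,1\},$$

$$T(g)=\sup_{h\in\mathcal G}P_n\big[(Z-g)\chi(h-g)-\epsilon|\chi(h-g)|\big].$$

The criterion $T$ is continuous in $(g(X_i))_{i\le n}$. We can therefore let $\hat g$ be the first member of the countable subclass with $T(\hat g)\le\inf_{\mathcal G}T+1/n$. Put

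$$U_1=\sup_{g,h\in\mathcal G}|P_n[(Z-f)\chi(h-g)]|,\qquad U_2=\sup_{g,h\in\mathcal G}|(P-P_n)\chi(h-g)^2|.$$

Symmetrization and contraction give $\mathbb E(U_1+U_2)\le C\mathcal R_n(\mathcal G)$.

Since $|f-g^*|\le\epsilon$, we have $T(g^*)\le U_1$. Taking $h=g^*$ in $T(\hat g)$ and writing $G=g^*-\hat g$ gives

$$T(\hat g)\ge P_n[(|G|-2\epsilon)|\chi(G)|]-U_1\ge P_n\chi(G)^2-U_1.$$

Hence $P\chi(G)^2\le2U_1+U_2+1/n$. If $|\hat g-f|>3\epsilon+u$ at a point, then $|\chi(G)|\ge u$ there. Markov's inequality yields

$$\mathbb P(|\hat g(X_0)-f(X_0)|>3\epsilon+u)\le Cu^{-2}(\mathcal R_n(\mathcal G)+n^{-1}).$$

Apply this construction at $y=0,1/M,\dots,1$. Extend the estimates as a step function of $y$, and truncate to $[0,1]$. A union bound and (H2) finish the proof. □

**Proof of Lemma 4.10.** For a finitely supported signed measure $\sigma$ on the normed space, let $\|\sigma\|$ be its total variation norm, and put

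$$|\sigma|_s=\sup\Big\{\Big|\int g\,d\sigma\Big|:[g]_s\le1\Big\}\in[0,\infty].$$

Products of measures are convolutions, and $I$ is the unit mass at zero. Translation invariance of $[\cdot]_s$ gives

$$|\sigma\sigma'|_s\le|\sigma|_s\|\sigma'\|.\tag{5}$$

Let $\mu_a$ be the law of $a(V_1-\mathbb EV_1)$. Then $\mu_{1/m}^m$ is the law of $\bar V_m-\mathbb EV_1$, so we must bound $|\sum_jw_j\mu_{1/(jN)}^{jN}-I|_s$.

If $s\le2$, Taylor's formula and centring give $|\mu_{1/N}-I|_s\le(2/N)^s$. Telescoping and (5) give $|\mu_{1/N}^N-I|_s\le2^sN^{1-s}$. We take $J=1$ and $w_1=1$.

Now let $s>2$, $k=\lceil s\rceil-1$ and $h=N^{-1/2}$. We replace each step of size $1/m$ by a signed combination of steps of size comparable to $h$.

For $1\le l\le k-1$, let $c_l$ be the polynomial of degree at most $k$ that is divisible by $t^2$, equals one at $l$, and vanishes at the other points of $\{1,\dots,k-1\}$. On $[0,1]$ we have $|c_l(t)|\le Ct^2$. If $\varphi:\mathbb R\to\mathbb R$ has $\varphi'(0)=0$, then for $0\le t\le1$,

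$$\Big|\varphi(t)-\varphi(0)-\sum_lc_l(t)\{\varphi(l)-\varphi(0)\}\Big|\le Ct^2[\varphi]_s.\tag{6}$$

Indeed, the left side vanishes for the Taylor polynomial of $\varphi$ of degree $k$ at zero. The Taylor remainder is at most $t^s[\varphi]_s$ at $t$, and at most $C[\varphi]_s$ at each $l$.

For $m\ge N$, put

$$\sigma_m=\sum_lc_l(\sqrt N/m)(\mu_{lh}-I).$$

Apply (6) to $\varphi(t)=\int g\,d\mu_{th}$ at $t=\sqrt N/m$. Here $\varphi'(0)=0$, $[\varphi]_s\le(2h)^s[g]_s$ and $t^2\le1/m$. Thus

$$|\mu_{1/m}-I-\sigma_m|_s\le Ch^s/m,\qquad\|\sigma_m\|\le C/m.$$

Since $\|I+\sigma_m\|^m\le e^C$, telescoping and (5) give

$$|\mu_{1/m}^m-(I+\sigma_m)^m|_s\le Ch^s.\tag{7}$$

The measure $\sigma_m$ has total mass zero and is supported in the ball of radius $2kh$. Therefore $\int g\,d\sigma_m^{k+1}$ is the integral, against $\sigma_m^{\otimes(k+1)}$, of a mixed difference of $g$ of order $k+1$ with increments of norm at most $2kh$. Such a difference is at most $(2kh)^s[g]_s$. Together with (5), this gives

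$$\sum_{i>k}\binom mi|\sigma_m^i|_s\le(2kh)^s\sum_i\binom mi(C/m)^i\le Ch^s.\tag{8}$$

For fixed $N$ and $1\le i\le k$, the measure $\binom mi\sigma_m^i$ is a polynomial in $1/m$ whose coefficients are measures not depending on $m$. It contains only powers between $i$ and $ki-1$. Take $J=k^2$, and solve the Vandermonde system

$$\sum_{j=1}^Jw_j=1,\qquad\sum_{j=1}^Jw_jj^{-e}=0\quad(1\le e\le J-1).$$

With $m=jN$, these weights cancel all the terms with $1\le i\le k$ in the binomial expansion of $(I+\sigma_m)^m$. By (7) and (8), the remaining error is at most $Ch^s=CN^{-s/2}$. □

**Proof of Theorem 4.1.** Taking a design of full support shows that (a) implies (b).

If (c) fails, the functions $\Lambda\circ\theta$ are not separable on $S$, because $\Lambda'$ is bounded below on bounded intervals. By Lemma 4.8(i), (b) fails.

Assume (c). Let $(\theta_j)$ be dense in $B^*$ for $|\cdot|_S$, and define

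$$\delta(x,x')=\sum_{j\ge1}2^{-j}|\theta_j(x-x')|.$$

Since $S$ is bounded, it is totally bounded for $\delta$. By density of $(\theta_j)$, every $\delta$-Cauchy sequence in $S$ is weakly Cauchy.

Let $f=F^\cdot(y)$, and suppose that $f$ is not uniformly continuous on $(S,\delta)$. Then there are $x_n,x_n'\in S$ with $\delta(x_n,x_n')\to0$ and $|f(x_n)-f(x_n')|\ge\eta>0$. Pass to a subsequence along which $(x_n)$ is $\delta$-Cauchy. The interlaced sequence $x_1,x_1',x_2,x_2',\dots$ is then weakly Cauchy, but its image under $f$ does not converge. This contradicts Lemmas 4.5 and 4.6. Lemma 4.7 now gives (a). □

**Proof of Theorem 4.2.** Symmetrization shows that (c) implies (b).

Suppose that (c) fails. By (F1), there is $\eta>0$ such that $B^*$ $\eta$-shatters arbitrarily large subsets of $S$. For small fixed $c>0$, the functions $\Lambda(c\theta(\cdot))$ satisfy $[\cdot]_s\le L$ and shatter the same sets with a smaller fixed margin. By Lemma 4.8(ii), (a) fails.

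Next, take $2n$ shattered points and any reals $a_i$. Comparing the functionals attached to $\{i:a_i>0\}$ and to its complement gives $\|\sum a_ix_i\|\ge\eta\sum|a_i|$. Under the uniform design on these points, at least $n$ of them are unobserved. The error of the sample mean is then at least $\eta/2$, so (b) fails.

It remains to prove that (c) implies (a). Let $\mathcal G$ consist of the restrictions to $S$ of all $f:\mathcal F\to[0,1]$ with $[f]_s\le L$. By (3), this class is equi-Lipschitz, so it has the countability property required in Lemma 4.9. If $\mathcal R_n(\mathcal G)\to0$, that lemma with $\epsilon=0$ gives $\limsup\mathcal E_n(S)\le u+LM^{-b}$ for all $u$ and $M$, and (a) follows.

Otherwise, by (F1), there is $\eta>0$ such that for every $N$ the class $\mathcal G$ $\eta$-shatters points $x_{N,1},\dots,x_{N,N}$ of $S$, with levels $t_{N,i}\in[0,1]$. For $A\subset\mathbb N$, let $f_{N,A}:\mathcal F\to[0,1]$ be the function attached to $A\cap\{1,\dots,N\}$.

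Let $E$ be the ultrapower of $\mathcal F$ along a free ultrafilter on $\mathbb N$. It has property (DP), by (F2) and Lemma 4.5. With limits along the ultrafilter, define

$$\tilde x_i=(x_{N,i})_{N\ge i}\in E,\qquad t_i=\lim_Nt_{N,i},\qquad\tilde f_A((x_N)_N)=\lim_Nf_{N,A}(x_N).$$

The bounds (3) pass to the limit, so $\tilde f_A$ is well defined and uniformly smooth on $E$. Moreover, $\tilde f_A(\tilde x_i)\ge t_i+\eta$ for $i\in A$, and $\tilde f_A(\tilde x_i)\le t_i-\eta$ otherwise.

For any indices $i_1,\dots,i_n$,

$$\mathbb E\Big\|\frac1n\sum_{l=1}^n\varepsilon_l\tilde x_{i_l}\Big\|\le\mathcal R_n(B^*).$$

By (c), no subsequence of $(\tilde x_i)$ is equivalent to the basis of $\ell_1$. By (F3), there is a weakly Cauchy subsequence, and we may assume that $t_i$ converges along it. Let $A$ contain every second index of this subsequence. Then $\tilde f_A(\tilde x_i)$ does not converge along it, which contradicts Lemma 4.6. □

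The remaining lower bounds use the following construction.

**Bump functions.** Fix an infinitely differentiable $\Psi:\mathbb R\to[0,1]$ with $\Psi(0)=1$ and support in $[-1,1]$. On $\ell_p$, put $\Phi(u)=\Psi(\|u\|_p^p)$.

If $p$ is an even integer, every derivative of $\Phi$ is bounded, so $[\Phi]_s<\infty$ for all $s$. If $1<p\le2$, then $[\Phi]_p<\infty$, because $u\mapsto(\operatorname{sign}(u_i)|u_i|^{p-1})_i$ is $(p-1)$-Hölder from $\ell_p$ to its dual.

Assume that $[\Phi]_s<\infty$. Let $T:\mathcal F\to\ell_p$ be linear with norm at most one. Suppose that the points $Tx_i$, with $x_i\in S$, are $3r$-separated, where $0<r\le1$. Define

$$f_A(x)=c\,r^s\sum_{i\in A}\Phi\big((Tx-Tx_i)/r\big).\tag{9}$$

The supports of the summands are disjoint and separated, so $[f_A]_s\le2c[\Phi]_s$. For small $c$, depending only on $s,p,L$, the corresponding models (1) satisfy (H2) and (H4). The functions $f_A$ shatter the points $x_i$ with margin $cr^s/2$.

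In any Banach space, the Lipschitz functions $\sum_{i\in A}(r-\|x-x_i\|)_+$ do the same for a $3r$-separated sequence in $S$. With Lemma 4.8, this proves the statement about Lipschitz models made in the Introduction.

**Proof of Theorem 4.3.**

*Approximation.* Let $\nu$ be the uniform probability on $\Omega=[0,1]\times\{-1,0,1\}$. For $\|u\|_q\le1$, define a probability density with respect to $\nu$ by

$$\pi_u(t,1)=3u_+(t),\qquad\pi_u(t,-1)=3u_-(t),\qquad\pi_u(t,0)=3(1-\|u\|_1).$$

Then $\|\pi_u\|_{L^q(\nu)}^q\le2\cdot3^{q-1}\le3^q$. Take $J$ and $w_j$ from Lemma 4.10, and put $W=\sum|w_j|$.

We claim that for every $g:L^1\to[0,1]$ with $[g]_s<\infty$ and every $N$, there is a kernel $\Theta$ on $\Omega^{JN}$ with $\|\Theta\|_\infty\le W$ and

$$\sup_{\|u\|_q\le1}\Big|g(u)-\int\Theta\,\pi_u^{\otimes JN}\,d\nu^{\otimes JN}\Big|\le C[g]_sN^{-\rho}.\tag{10}$$

Let $D_m(t)$ be the dyadic interval of length $2^{-m}$ containing $t$, and put $V^{(m)}(t,e)=e\,2^m\mathbf 1_{D_m(t)}$. This map takes finitely many values in the unit ball of $L^1$. Under the density $\pi_u$, its mean is the dyadic average $Q_mu$ of $u$. Define

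$$\Theta_m(\omega_1,\dots,\omega_{JN})=\sum_{j=1}^Jw_j\,g\Big(\frac1{jN}\sum_{i\le jN}V^{(m)}(\omega_i)\Big).$$

By Lemma 4.10, (10) holds with $\Theta_m$ in place of $\Theta$ and $g(Q_mu)$ in place of $g(u)$. A subsequence of $(\Theta_m)$ converges weak* in $L^\infty$ to some $\Theta$. Since $Q_mu\to u$ in $L^1$ for every $u$, the claim follows.

*Upper bound.* Partition $S$ into Borel cells $S^l$, $l\le d_n$, each contained in a ball of $L^q$ with centre $x_l$ and radius $r_n$. Let $\mathcal G$ consist of the functions that, on each $S^l$, have the form

$$x\longmapsto\int\Theta^l\,\pi_{(x-x_l)/r_n}^{\otimes JN}\,d\nu^{\otimes JN},\qquad\|\Theta^l\|_\infty\le W.$$

These functions are bounded by $W$. The class has the countability property of Lemma 4.9, because $L^{q/(q-1)}$ is separable. Apply (10) to $g(u)=F^{x_l+r_nu}(y)$. It shows that each $F^\cdot(y)$ is within $\epsilon=CLr_n^sN^{-\rho}$ of a member of $\mathcal G$.

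For functions $H_i$ on a probability space and $1<q\le2$,

$$\mathbb E\Big\|\sum\varepsilon_iH_i\Big\|_1\le\Big(\int\Big(\sum H_i^2\Big)^{q/2}\Big)^{1/q}\le\Big(\sum\|H_i\|_q^q\Big)^{1/q}.$$

Apply this inequality in each cell. If the cells contain $n_1,\dots,n_{d_n}$ of the $n$ points, then $\sum_ln_l^{1/q}\le d_n^{1-1/q}n^{1/q}$. Hence

$$\mathcal R_n(\mathcal G)\le W3^{JN}(d_n/n)^{1-1/q}.$$

Put $a=(1-1/q)/4$ and $N=\lfloor a\ln n/(J\ln3)\rfloor$. Then $\mathcal R_n(\mathcal G)\le Wn^{-a}$. Lemma 4.9, with $u=n^{-a/4}$ and $M=\lceil n^{a/4}\rceil$, proves (i) with $\gamma=ab/4$.

For $S_0$, take $d_n=r_n=1$ and replace $q$ by $\min(q,2)$. For $\beta>0$, the set $S_\beta$ is covered by $\exp(Cr^{-1/\beta})$ balls of radius $r$ in the supremum norm [21]. So we may take $r_n=C(\ln n)^{-1/\beta}$. Since $\Delta_n\le1$, part (i) gives the upper bound in (ii).

*Lower bound.* Let $m=\lceil8\ln(16n)\rceil$. Fix a nonzero infinitely differentiable $\psi\ge0$ with support in $(0,1)$. For small $c$, the curves

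$$x_\sigma(t)=cm^{-\beta}\sum_{j=1}^m\sigma_j\psi(mt-j+1),\qquad\sigma\in\{0,1\}^m,$$

belong to $S_\beta$. A Hamming ball of radius $m/4$ contains at most a fraction $e^{-m/8}$ of all words. We can therefore select $16n$ words at mutual distance at least $m/4$.

Put $p=\min(s,2)$ and

$$Tx=\Big(\int_{(j-1)/m}^{j/m}x\Big)_{j\le m}\in\ell_p.$$

This operator has norm at most one on $L^1$. The images of the selected curves are $3r$-separated, with $r=c'm^{-\beta-1+1/p}$. The functions (9) shatter these curves with a margin of order

$$r^s\asymp m^{-s\beta-s(1-1/p)}=m^{-s\beta-\rho}.$$

Lemma 4.8(ii) gives the lower bound in (ii). □

**Proof of Proposition 4.4.** (i) For the first assertion, apply Lemma 4.7 with $\delta(x,x')=\|x-x'\|$. For the second, the class $\mathcal G$ in the proof of Theorem 4.2 is totally bounded for the supremum norm on $S$, by (3) and the Arzelà–Ascoli theorem. Hence $\mathcal R_n(\mathcal G)\to0$, and Lemma 4.9 applies.

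(ii) The space $\mathcal F$ and its dual are superreflexive. Since $S$ is not totally bounded, it contains a sequence with $x_n\to x_\infty$ weakly and $\|x_n-x_\infty\|\ge2\eta>0$.

Take norming functionals for $x_n-x_\infty$, pass to a weakly convergent subsequence, and subtract its limit. This gives a weakly null sequence $(\theta_n)$ with $\theta_n(x_n-x_\infty)\ge\eta$ for large $n$. By the Bessaga–Pełczyński selection principle, we may assume that it is basic.

By (F4) and duality, $Tx=(\theta_n(x))_n$ is bounded from $\mathcal F$ into $\ell_p$ for some even integer $p$. The sequence $T(x_n-x_\infty)$ is weakly null and bounded away from zero in norm, so it has a separated subsequence. After normalizing $T$, apply (9) to this subsequence. The resulting family is not separable on $S$, and it shatters arbitrarily large sets with a fixed margin. Both parts of Lemma 4.8 apply.

(iii) Since $S$ is bounded but not totally bounded, there is $\eta>0$ such that every finite-dimensional subspace $G$ is at distance at least $\eta$ from some point $x_G\in S$. By separability, we can choose $G$ with $\mathbb E\min\{1,\operatorname{dist}(X,G)\}\le1/(2n)$.

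By the Hahn–Banach theorem, some $\theta\in B^*$ vanishes on $G$ and has $\theta(x_G)\ge\eta$. The laws of the sample under $\theta$ and under $0$ are at total variation distance at most $1/2$. Their values of $F^{x_G}(1/2)$ differ by at least $2c:=\Lambda(\eta)-1/2$. Under one of these two laws, the error is at least $c$ with probability at least $1/4$. □

**Proof of Corollary 5.1.** Let $0<u\le\eta_0$ satisfy $cu^j>\Delta_n(x)$. By (H6), $\hat F^x(t_\alpha(x)+u)>\alpha$, while $\hat F^x(y)<\alpha$ for all $0\le y\le t_\alpha(x)-u$. Hence

$$|\hat t_\alpha(x)-t_\alpha(x)|\le(\Delta_n(x)/c)^{1/j}\qquad\text{whenever }\Delta_n(x)<c\eta_0^j.$$

Theorems 4.1 and 4.3 give the two assertions. □

The separability argument in Lemma 4.8(i) is in the spirit of Le Cam and Schwartz [22].
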